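# Sharp Error Rates and Basis Size Thresholds for the Hilbert Space Approximation of IMSE

Claude

*Autonomous unpublished manuscript*

## Abstract

The reduction in integrated mean squared error (IMSE) is a standard acquisition function for sequential design with Gaussian processes. Zhu and Li (2026) approximate it in closed form with $m^d$ sine functions on a padded cube $(-L,L)^d$, and bound the error from above. We determine the exact order of this error for Matérn kernels of every smoothness $\nu>0$, with or without noise. For quasi-uniform designs and sufficient padding, the worst-case error divided by the size of the acquisition is of order $\{L/(m\rho)\}^{2\nu+d}$. Here $\rho$ is an explicit resolution that combines the fill distance and the nugget. The leading term is a boundary layer, which we identify. For $\nu>1/2$ and $L$ above a fixed constant, we also prove that logarithmic padding is necessary. With $N$ observations, the relative error can then be driven to zero if and only if the number of basis functions grows faster than $N(\log N)^d$ without noise, or faster than $N^{d/(2\nu+d)}(\log N)^d$ with fixed noise. In dimension one, the lower bounds use a condition on the endpoints.

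## 1 Introduction

When a simulator is expensive to run, its inputs are often chosen one at a time with the help of a Gaussian process (GP) surrogate. If the goal is accurate prediction over a whole domain $\Omega$, a natural rule is

$$x_{N+1}\in\arg\max_t\ \mathrm{IMSE}(t),$$

where $\mathrm{IMSE}(t)$ is the decrease in integrated posterior variance caused by observing at $t$. Criteria of this type go back at least to Sacks et al. (1989).

The required integral is explicit only for special kernels (Binois et al., 2019). Gauthier and Pronzato (2014) approximate it by truncating a Mercer expansion. Zhu and Li (2026) use the Hilbert space Gaussian process (HSGP) expansion of Solin and Särkkä (2020), which gives a closed form $\widehat{\mathrm{IMSE}}_m$ whenever the spectral density is known.

Their main acquisition bound (April version, Corollary 3) concerns Matérn kernels with $\nu>d/2$ and length scale $\ell$. For noiseless data with fill distance $h$, and candidates in a set $\Omega_\gamma$ kept away from the design, it reads

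$$\|\widehat{\mathrm{IMSE}}_m-\mathrm{IMSE}\|_{L^p(\Omega_\gamma)}\lesssim h^{d/p}\varepsilon^2+h^{\nu+d/(2p)}\varepsilon,\qquad \varepsilon=(L/m)^\nu+e^{-\kappa L/(2\sqrt d)},\tag{1}$$

where $\kappa=\sqrt{2\nu}/\ell$. Their Corollary 4 covers a nugget. A revised version of the preprint reports relative-error bounds, sufficient conditions for relative consistency, and regret guarantees. The use of relative error is therefore not new here. Our comparisons of formulas refer to the April version. Our lower bounds concern the approximation itself, so they limit what any upper bound for it can achieve.

The acquisition shrinks as data accumulate, and the practical question is how many basis functions are needed to keep up with it. The contributions are as follows.

- **Exact rate.** We prove matching upper and lower bounds. Without noise, the truncation error in the acquisition is of order $(L/m)^{2\nu+d}$, which more than doubles the exponent of $L/m$ in the second term of (1). The upper bound holds for all $\nu>0$ and at every candidate.
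- **Exact threshold.** We give a necessary and sufficient condition on $m$ for the relative error to vanish. With fixed noise, the required basis size is sublinear in $N$.
- **Arbitrary designs.** We give a bound that needs no assumption on the design. It implies that the noiseless algorithm attains the optimal rate without a stabilizing constraint.

Several tools are borrowed. The split into aliasing and truncation follows Barnett et al. (2024) and Zhu and Li (2026). The resolution $\rho$ is the equivalent bandwidth familiar from spline smoothing (Silverman, 1984). Our bounds on kriging weights follow the bump-function method of De Marchi and Schaback (2010), and the boundary expansion builds on the classical analysis of the Gibbs phenomenon (Gottlieb and Shu, 1997). One lower bound adapts the interior estimates of Nitsche and Schatz (1974). Another rests on boundary saturation, a phenomenon known for surface splines (Johnson, 1998; see also Schaback, 2018), which we prove here through a discrete identity of Rellich–Pohozaev type.

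Section 2 fixes the setting, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 Sequential design with a Hilbert space approximation

### 2.1 Gaussian process regression

Let $\Omega=(-B,B)^d$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega)$. The prior covariance $k$ is the isotropic Matérn kernel with variance $\sigma^2$ and spectral density

$$S(\omega)=\int k(z)e^{-i\omega\cdot z}\,dz=c_S(\kappa^2+|\omega|^2)^{-\tau},\qquad \tau=\nu+d/2 .$$

Observations with noise variance, or nugget, $\eta\ge0$ are taken at distinct points $X=\{x_1,\dots,x_N\}\subset\bar\Omega$. Put $K=(k(x_i,x_j))_{i,j}$. The kriging weights and the prediction error functional at $t$ are

$$u(t)=(K+\eta I)^{-1}(k(x_i,t))_i,\qquad \mu_t(g)=g(t)-\sum_i u_i(t)g(x_i).$$

The posterior covariance is $r_t(x)=\mu_t(k(x,\cdot))$, and the posterior variance is $P^2(t)=r_t(t)$. The acquisition is

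$$\mathrm{IMSE}(t)=\frac{\|r_t\|^2}{P^2(t)+\eta}.$$

### 2.2 The HSGP acquisition

Let $Q=(-L,L)^d$. For $j\in\{1,2,\dots\}^d$ put

$$\omega_j=\frac{\pi j}{2L},\qquad \phi_j(x)=L^{-d/2}\prod_{l=1}^d\sin\{\omega_{j,l}(x_l+L)\}.$$

Define $\hat k_m(x,y)=\sum_{j\in[m]^d}S(\omega_j)\phi_j(x)\phi_j(y)$, and let $\hat k_\infty$ be the full series. The approximation of Zhu and Li is

$$\widehat{\mathrm{IMSE}}_m(t)=\frac{\|\hat r_t\|^2}{P^2(t)+\eta},\qquad \hat r_t(x)=\mu_t(\hat k_m(x,\cdot)).$$

Its accuracy will be expressed through the frequency cutoff and the aliasing level,

$$\Lambda=\frac{\pi m}{2L},\qquad \alpha_L=L^{\nu-1/2}e^{-2\kappa L}.$$

### 2.3 Stabilization and effective resolution

Let $h=\sup_{x\in\Omega}\operatorname{dist}(x,X)$. The $\gamma$-stabilizing strategy (Wenzel et al., 2021; Zhu and Li, 2026) restricts candidates to

$$\Omega_\gamma=\{t\in\bar\Omega:\operatorname{dist}(t,X)\ge\gamma h\},\qquad 0<\gamma<1,$$

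and so produces quasi-uniform designs. We define the *effective resolution*

$$\rho=\max\{h,\ (\eta h^d)^{1/(2\tau)}\}.$$

For quasi-uniform designs, $\rho\asymp N^{-1/d}$ without noise and $\rho\asymp N^{-1/(2\nu+d)}$ with fixed noise.

## 3 Theory

**Assumption 1.** $\nu>0$, $\eta\ge0$, $N\ge1$, and $m\ge L\ge B+1/2$.

**Assumption 2.** $\rho\le1$, and the design points are at least $2q$ apart, where $q=h/R$ for a fixed $R\ge1$.

**Assumption 3.** If $d=1$, then either $\eta\ge h^{2\nu}$ or both endpoints of $\Omega$ are at distance at least $q$ from $X$.

Assumption 2 is quasi-uniformity. Assumption 3 is used only for lower bounds and is empty when $d\ge2$. Constants may depend on $d,\nu,\sigma^2,\ell,B$, and on $R$ and $\gamma$ where these appear. They never depend otherwise on $X,\eta,m,L$ or $t$. For acquisition functions, $\|\cdot\|_\infty$ is the supremum over $\bar\Omega\setminus X$.

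### 3.1 A bound for arbitrary designs

**Theorem 1.** *Under Assumption 1,*

$$\big\|\widehat{\mathrm{IMSE}}_m^{1/2}-\mathrm{IMSE}^{1/2}\big\|_\infty\lesssim (L/m)^{\nu+d/2}+\alpha_L .$$

The error does not blow up as a candidate approaches the design. The constraint $t\in\Omega_\gamma$ can therefore be dropped from the algorithm.

**Corollary 1.** *Let $\eta=0$ and start from any nonempty design. At step $N$, use parameters satisfying Assumption 1 and $(L_N/m_N)^\tau+\alpha_{L_N}=O(N^{-\tau/d})$. Choose any new point whose approximate acquisition is at least half of its supremum. Then $h_N=O(N^{-1/d})$ and $\sup_\Omega P_N^2=O(N^{-2\nu/d})$.*

No design achieves a better order (see Vazquez and Bect, 2011).

### 3.2 Upper bound and leading term

We measure accuracy by

$$\mathcal E=\frac{\|\widehat{\mathrm{IMSE}}_m-\mathrm{IMSE}\|_\infty}{\|\mathrm{IMSE}\|_\infty}.$$

A maximizer of the approximation secures at least the fraction $1-2\mathcal E$ of the best available variance reduction. Put $\lambda=\min\{1,\nu/2\}$ and

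$$\beta(t)=\int_\Omega(\hat k_\infty-\hat k_m)(t,x)\,dx .$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(a) $\|\mathrm{IMSE}\|_\infty\asymp h^d\rho^{2\nu}$, and $\mathrm{IMSE}(t)\asymp h^d\rho^{2\nu}$ for all $t\in\Omega_\gamma$.*

*(b) The relative error satisfies*

$$\mathcal E\lesssim\Big(\frac{L}{m\rho}\Big)^{2\nu+d}+\frac{\alpha_L}{\rho^\tau}+\frac{\alpha_L^2}{\rho^{2\tau}} .$$

*(c) If $\Lambda\rho\ge1$ and $t\in\Omega_\gamma$, then*

$$\widehat{\mathrm{IMSE}}_m(t)-\mathrm{IMSE}(t)=-2\,\frac{P^2(t)\beta(t)-\eta\sum_iu_i^2(t)\beta(x_i)}{P^2(t)+\eta}+O\Big(\frac{h^d}{\rho^d}\Big\{\frac{\Lambda^{-2\tau}}{(\Lambda\rho)^{\lambda}}+\rho^\tau\alpha_L+\alpha_L^2\Big\}\Big).$$

*Moreover, $|\beta(t)|\lesssim\Lambda^{-2\tau}/\{1+\Lambda\operatorname{dist}(t,\partial\Omega)\}$ on $\bar\Omega$.*

By (a), the bound in (b) also controls the pointwise ratio $|\widehat{\mathrm{IMSE}}_m/\mathrm{IMSE}-1|$ on $\Omega_\gamma$. Without noise, the leading term in (c) is $-2\beta(t)$. It is a boundary layer of width $L/m$ and does not depend on the design.

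**Remark 1 (Comparison with (1)).** For $\eta=0$, Theorem 2 gives

$$\|\widehat{\mathrm{IMSE}}_m-\mathrm{IMSE}\|_\infty\lesssim(L/m)^{2\nu+d}+h^\tau\alpha_L+\alpha_L^2 .$$

When $L/m\le h$, the truncation term improves on (1) for every $p\in[1,\infty]$, by at least the factor $h^{d-d/(2p)}\{L/(mh)\}^{\nu+d}$. The aliasing exponent improves from $\kappa/(2\sqrt d)$ to $2\kappa$.

### 3.3 Lower bounds

**Theorem 3.** *Suppose that Assumptions 1–3 hold. There are constants $c,C,\rho_0>0$ and $L_0\ge B+1/2$ for which the following hold.*

*(a) For each $A\ge1$ there is $c_A>0$ such that, if $\Lambda\rho\le A$, $\rho\le c_A$ and $\gamma\le c_A$, then for every admissible $L$,*

$$\|\widehat{\mathrm{IMSE}}_m-\mathrm{IMSE}\|_{L^1(\Omega_\gamma)}\ge c_A\|\mathrm{IMSE}\|_\infty .$$

*(b) If $\rho\le\rho_0$, $\Lambda\rho\ge1$ and $\alpha_L\le c\rho^\tau(\Lambda\rho)^{-2\tau}$, then*

$$\mathcal E\asymp\Big(\frac{L}{m\rho}\Big)^{2\nu+d}.$$

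*(c) If $\rho\le\rho_0$, $\Lambda\rho\ge1$ and $L\ge L_0$, then $\mathcal E\ge c\,\alpha_L^2\rho^{1-2\nu}-C$.*

These bounds hold for every design satisfying the assumptions. For $d\ge2$, the proof shows that the lower bound in (b) is already attained on $\Omega_\gamma$ when $\gamma$ is a sufficiently small constant.

**Remark 2.** For noiseless data and finite $p$, the April version of Zhu and Li (2026) suggests $L\asymp\log N$ and allows $m\asymp N^{1/d-1/(2p\nu)}\log N$. This achieves their benchmark error $N^{-2\nu/d}$. However, the acquisition has the smaller order $N^{-1-2\nu/d}$. This tuning has $\Lambda h\to0$, so by Theorem 3(a) its relative error does not vanish.

### 3.4 The number of basis functions

**Corollary 2.** *Let $\nu>1/2$. Consider designs and nuggets satisfying Assumptions 2 and 3 with fixed $R$ and $\rho_N\to0$. Given $m_N$, one can choose $L_N\in[L_0,m_N]$ so that $\mathcal E\to0$ if and only if*

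$$\frac{m_N\,\rho_N}{\log(1/\rho_N)}\to\infty .$$

*For sufficiency one may take $L_N=a\log(1/\rho_N)$ with any $a>\tau/(2\kappa)$. That direction holds for all $\nu>0$ and without Assumption 3.*

The table gives the order that $m^d$ must exceed for $\mathcal E\to0$, with the common factor $(\log N)^d$ omitted. The middle column combines the April bounds at $p=\infty$, which apply on $\Omega_\gamma$, with Theorem 2(a).

| Noise | Sufficient by the April bounds | Necessary and sufficient |
|---|---|---|
| $\eta=0$ | $N^{1+d/\nu}$ | $N$ |
| fixed $\eta>0$ | $N^{d/\nu+2d/(2\nu+d)}$ | $N^{d/(2\nu+d)}$ |

## 4 Discussion

The accuracy of the HSGP acquisition is governed by $\Lambda\rho$, the frequency cutoff measured at the resolution of the posterior. Noise coarsens this resolution and so makes the acquisition cheaper to approximate.

Some questions remain. The critical value of $L/\log(1/\rho)$ is located only between $(2\nu-1)/(4\kappa)$ and $(2\nu+d)/(4\kappa)$. We have not proved that growing padding is necessary when $\nu\le1/2$, nor treated $L<L_0$ in Corollary 2. Sharp rates in $L^p$ for finite $p$, and for the Gaussian kernel, are not addressed.

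## Appendix: Proofs

### A.1 Preliminaries

Write $P=P(t)$ and $u=u(t)$. The reproducing kernel Hilbert space of $k$ is $\mathcal H=H^\tau(\mathbb R^d)$, with $\langle f,g\rangle_{\mathcal H}=\int g\,\mathcal Af$, where $\mathcal A$ is the Fourier multiplier $1/S$.

If $\eta>0$, let $V=\mathcal H$ with $\|v\|_V^2=\|v\|_{\mathcal H}^2+\eta^{-1}\sum_iv(x_i)^2$. If $\eta=0$, let $V$ be the subspace of $\mathcal H$ vanishing on $X$. Since $r_t(x_i)=\eta u_i$, every $t\in\mathbb R^d$ satisfies

$$\mu_t(g)=\langle r_t,g\rangle_{\mathcal H},\qquad \langle r_t,v\rangle_V=v(t),\qquad P^2=\|r_t\|_V^2=\|r_t\|_{\mathcal H}^2+\eta|u|^2.\tag{2}$$

Fix an extension operator $E$ that is bounded from $H^p(\Omega)$ to $H^p(\mathbb R^d)$ for all $p\ge0$. We take its images to be supported in a fixed compact subset of $(-B-\frac12,B+\frac12)^d$. Then $|\mu_t(g)|\lesssim P\|g\|_{H^\tau(\Omega)}$ for $t\in\bar\Omega$.

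The sampling inequality of Arcangéli et al. (2007, Theorem 4.1) states that, for real $\tau>d/2$ and $h\le h_0$,

$$\|v\|\lesssim h^\tau\|v\|_{H^\tau(\Omega)}+h^{d/2}\Big(\sum_iv(x_i)^2\Big)^{1/2}.$$

For $h>h_0$ it is trivial. Hence

$$\|v\|\lesssim\rho^\tau\|v\|_V\qquad(v\in V).\tag{3}$$

Under Assumption 2 we use two norms at scale $\rho$:

$$\|g\|_{W(D)}^2=\sum_{\mathcal C}\sup_{\mathcal C\cap D}|g|^2,\qquad \|g\|_{p,\rho}=\rho^{-d/2}\big\|(1+\rho|\nabla|)^pg\big\|_{L^2}.$$

Here $\mathcal C$ runs over the cubes of the grid $\rho\mathbb Z^d$. The $L^2$ norm is over $\mathbb R^d$, or over one period if $g$ is $4L$-periodic. With $D=\mathbb R^d$ or $D=\bar Q$, respectively,

$$\|g\|_{W(D)}\lesssim\|g\|_{p,\rho}\qquad(p>d/2).\tag{4}$$

To see this, rescale to $\rho=1$. Restriction from $H^p$ to $\ell^2(H^p(\mathcal C))$ is bounded for integer $p$, and hence for all $p$ by interpolation. Then apply the Sobolev embedding on each cube. Also, by (3),

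$$\|Ev\|_{\tau,\rho}\lesssim\rho^\nu\|v\|_V.\tag{5}$$

Fix a smooth $\zeta$ with $0\le\zeta\le1$, supported in the open unit ball and equal to one on the ball of radius $1/2$. Under Assumption 2, the functions $\zeta_i=\zeta((\cdot-x_i)/q)$ have disjoint supports. Interpolation between integer orders gives

$$\Big\|\sum_ic_i\zeta_i\Big\|_{\mathcal H}\lesssim h^{-\nu}|c|.\tag{6}$$

**Lemma 1.** *For every design and $t\in\bar\Omega$,*

$$\operatorname{dist}(t,X)^\nu\lesssim P\lesssim\rho^\nu,\qquad P^{1+\tau/\nu}\lesssim\|r_t\|\lesssim\rho^\tau P.$$

*Under Assumption 2, $P\asymp\rho^\nu$ whenever $\eta\ge h^{2\nu}$ or $t\in\Omega_\gamma$. Moreover, for all $t\in\bar\Omega$,*

$$\rho^{2\nu}+\eta\asymp\rho^{2\tau}h^{-d},\qquad P^2\lesssim(h/\rho)^d(P^2+\eta),\qquad |\mu_t(g)|\lesssim\|g\|_{W(\bar\Omega)}.$$

*Proof.* The bound $\|r_t\|\lesssim\rho^\tau P$ is (3). The Gagliardo–Nirenberg inequality for $Er_t$ gives $P^2=r_t(t)\lesssim\|r_t\|^{\nu/\tau}P^{1-\nu/\tau}$. This is the lower bound on $\|r_t\|$, and the two bounds together give $P\lesssim\rho^\nu$.

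By (2), $P\ge|v(t)|/\|v\|_V$ for nonzero $v\in V$. A bump centered at $t$ of radius $\operatorname{dist}(t,X)$ gives $P\gtrsim\operatorname{dist}(t,X)^\nu$.

Under Assumption 2, a cube of side $\rho$ contains $O((\rho/h)^d)$ design points. Suppose $\eta\ge h^{2\nu}$, so that $\eta=\rho^{2\nu}(\rho/h)^d$. A bump of radius $\rho$ then has $\|v\|_V^2\lesssim\rho^{-2\nu}$, so $P\gtrsim\rho^\nu$. Also $|u|^2\le P^2/\eta\lesssim(h/\rho)^d$.

Suppose instead that $\eta<h^{2\nu}$, so that $\rho=h$. With $g=\sum_iu_i\zeta_i$, (6) gives $|u|^2=g(t)-\mu_t(g)\lesssim|u|$.

In both cases $|u|^2\lesssim(h/\rho)^d$. The Cauchy–Schwarz inequality gives the bound on $\mu_t(g)$, and the other claims follow from the same two cases. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

Write $\hat r_t=r_t+a_t-e_t$, where

$$a_t(x)=\mu_t\big((\hat k_\infty-k)(x,\cdot)\big),\qquad e_t=\sum_{j\notin[m]^d}S(\omega_j)\mu_t(\phi_j)\phi_j .$$

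**Lemma 2.** *For $t\in\bar\Omega$, $\|a_t\|\lesssim\alpha_LP$ and $\|e_t\|\lesssim\Lambda^{-\tau}P$. If Assumption 2 holds and $\Lambda\rho\ge1$, then also $\|e_t\|\lesssim\Lambda^{-\tau}\rho^\nu(\Lambda\rho)^{-\lambda}$.*

*Proof.* Let $\mathcal G$ be the group generated by the reflections in the faces of $Q$. Poisson summation gives

$$\hat k_\infty(x,y)=\sum_{\theta\in\mathcal G}\det(\theta)\,k(\theta x-y).\tag{7}$$

The images $\theta\Omega$ are the cubes $\Omega+2Ln$, $n\in\mathbb Z^d$. For $x,y\in\Omega$ and $n\ne0$, we have $|\theta x-y|\ge1$ and $|\theta x-y|=2L|n|+O(1)$. Every derivative of $k$ is $O(|z|^{\nu-1/2}e^{-\kappa|z|})$ for $|z|\ge1$. Summing over $n\neq0$ gives $\|(\hat k_\infty-k)(x,\cdot)\|_{H^\tau(\Omega)}\lesssim\alpha_L$, which proves the first bound.

For $g=\sum_j g_j\phi_j$ of unit norm in $L^2(Q)$, we have $\int_Qe_tg=\mu_t(F)$ with $F=\sum_{j\notin[m]^d}S(\omega_j)g_j\phi_j$. Parseval's identity gives $\|F\|_{H^\tau(\Omega)}\lesssim\Lambda^{-\tau}$, which proves the second bound. If $\Lambda\rho\ge1$, it also gives

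$$\|F\|_{\tau-\lambda,\rho}\lesssim\rho^{-d/2}(\Lambda\rho)^{\tau-\lambda}\Lambda^{-2\tau}.$$

Since $\tau-\lambda>d/2$, Lemma 1 and (4) prove the third bound. ∎

Theorem 1 follows from $\big|\|\hat r_t\|-\|r_t\|\big|\le\|a_t\|+\|e_t\|$.

For Corollary 1, apply Lemma 1 at a point farthest from the design. This gives $\|\mathrm{IMSE}\|_\infty\gtrsim h_N^{2\tau}$. By Theorem 1 there is $C_1$ such that, whenever $h_N\ge C_1N^{-1/d}$, the chosen point reduces $\int_\Omega P_N^2$ by at least a constant times $h_N^{2\tau}$.

If $h_{2N}\ge C_1N^{-1/d}$, this applies at every step from $N$ to $2N-1$. Then $Nh_{2N}^{2\tau}\lesssim\int_\Omega P_N^2\lesssim h_N^{2\nu}$. Thus $z_N=N^{1/d}h_N$ always satisfies $z_{2N}\lesssim\max\{1,z_N^{\nu/\tau}\}$. Since $\nu<\tau$ and $h_N$ is nonincreasing, $z_N$ is bounded. Lemma 1 gives the variance bound. ∎

### A.3 The truncation operator

Let $Tg(y)=\int_\Omega(\hat k_\infty-\hat k_m)(y,x)g(x)\,dx$. Then $\beta=T1$ and $\langle g,e_t\rangle=\mu_t(Tg)$. The next lemma shows that, on low frequencies, $T$ acts like multiplication by $\beta$.

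**Lemma 3.** *Let $g$ be a $4L$-periodic trigonometric polynomial whose frequencies have all coordinates at most $\Lambda/2$ in modulus.*

*(i) On $\bar Q$, $|\beta(y)|\lesssim\Lambda^{-2\tau}\max_l\big(1+\Lambda\big||y_l|-B\big|\big)^{-1}$.*

*(ii) On $\bar Q$, $|Tg-\beta g|\lesssim\Lambda^{-2\tau-1}\sup|\nabla g|$.*

*(iii) If $\rho\le1\le\Lambda\rho$ and $p>d/2$, then $\|Tg-\beta g\|_{W(\bar Q)}\lesssim\Lambda^{-2\tau}(\Lambda\rho)^{-1}\|g\|_{p+1,\rho}$.*

*(iv) For fixed $z\ge0$, as $\Lambda\to\infty$, uniformly in $L$ and in $y'\in[-B/2,B/2]^{d-1}$,*

$$\Lambda^{2\tau}\beta(B-z/\Lambda,y')\to\Psi(z)=\frac{c_S}{\pi}\int_1^\infty\xi^{-2\tau-1}\sin(z\xi)\,d\xi .$$

*Proof.* In one variable, let $G_sg=\sum_{j\ge1}e^{-s\omega_j^2}\phi_j\int_{-B}^Bg\phi_j$, and let $G_s^>$ be the part with $j>m$. The Gamma integral for $S$ and inclusion–exclusion give

$$T=\frac{c_S}{\Gamma(\tau)}\int_0^\infty s^{\tau-1}e^{-s\kappa^2}\sum_{\emptyset\ne I\subset[d]}(-1)^{|I|+1}(G_s^>)^{\otimes I}\otimes G_s^{\otimes I^c}\,ds.\tag{8}$$

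The Dirichlet heat kernel is dominated by the Gaussian kernel. Therefore $|G_sg(y)|\le\mathbb E|g(y+Z)|$ with $Z\sim N(0,2s)$.

For $j>m$, integrate $\int_{-B}^Bg\phi_j$ by parts repeatedly. By Bernstein's inequality, the remainder after $n$ steps is $O(2^{-n})$. This yields

$$G_s^>g(y)=\sum_{b=\pm B}\sum_{n\ge0}\Lambda^{-n}g^{(n)}(b)\,w_{n,b}(y),$$

$$w_{n,b}(y)=\frac{\operatorname{sgn}b}{\pi}\sum_{j>m}\frac{m^ne^{-s\omega_j^2}}{j^{n+1}}\Big[\sin\Big(\omega_j(b-y)+\frac{n\pi}2\Big)-\sin\Big(\omega_j(b+y+2L)+\frac{n\pi}2\Big)\Big].$$

Uniformly in $n$ and $|y|\le L$,

$$|w_{n,b}(y)|\lesssim e^{-s\Lambda^2}(1+\Lambda|y-b|)^{-1}.\tag{9}$$

Indeed, both $b-y$ and $b+y+2L$ are at distance at least $|y-b|$ from $4L\mathbb Z$. Summation by parts therefore gives the bound $e^{-s\Lambda^2}/(\Lambda|y-b|)$. The bound $e^{-s\Lambda^2}$ follows from absolute summation when $n\ge1$. When $n=0$, it follows by summation by parts from the uniform boundedness of the partial sums of $\sum_j\sin(j\xi)/j$.

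For $b\in\{\pm B\}^I$, let $y^b$ be $y$ with its coordinates in $I$ replaced by $b$. Put $\varpi(y)=\prod_{l\in I}(1+\Lambda|y_l-b_l|)^{-1}$. Let $Z$ now have independent $N(0,2s)$ coordinates outside $I$ and zero coordinates in $I$. Taking $g=1$ in (8) and using (9) proves (i). Applying them to $g-g(y)$ gives

$$|Tg(y)-\beta(y)g(y)|\lesssim\sum_{I,b}\int_0^\infty s^{\tau-1}e^{-s\Lambda^2}\varpi(y)\,\mathbb E\Big[|g(y^b+Z)-g(y)|+\sum_{n\in\mathbb N_0^I\setminus\{0\}}\frac{|\partial^ng(y^b+Z)|}{\Lambda^{|n|}}\Big]ds.\tag{10}$$

Now $\varpi(y)|y-y^b|\lesssim\Lambda^{-1}$, $\mathbb E|Z|\lesssim\sqrt s$, and $\sup|\partial^ng|\le(\Lambda/2)^{|n|-1}\sup|\nabla g|$. These bounds prove (ii).

For (iii), write $W=W(\bar Q)$. Since $\Lambda\rho\ge1$, the suprema of $\varpi^2$ over the grid cells in the coordinates $I$ have a bounded sum. Hence $\|\varpi(y)F(y^b)\|_W\lesssim\|F\|_W$ for any $F$. On the set $|y-y^b|_\infty>\rho$, this estimate gains a factor $(\Lambda\rho)^{-1}$. We bound the integrand of (10), including $\varpi$, in three parts using (4).

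- The term $g(y^b+Z)-g(y^b)$ contributes $O(|Z|\,\|\nabla g\|_{p,\rho})$.
- The term $g(y^b)-g(y)$ contributes $O(\Lambda^{-1}\|\nabla g\|_W)$ where $|y-y^b|_\infty\le\rho$, by the mean value theorem. Elsewhere it contributes $O((\Lambda\rho)^{-1}\|g\|_W)$.
- The term with $\partial^ng$ contributes $O(2^{-|n|}\Lambda^{-1}\|\nabla g\|_{p,\rho})$.

Minkowski's inequality and $\|\nabla g\|_{p,\rho}\lesssim\rho^{-1}\|g\|_{p+1,\rho}$ prove (iii).

For (iv), put $s=\varsigma/\Lambda^2$ in (8). By (9), terms with $I\ne\{1\}$ vanish in the limit. For $I=\{1\}$, the factors $G_s1(y_l)$ tend to one. The term $w_{0,-B}$ is $O(1/\Lambda)$, and so is the second series in $w_{0,B}$, because $L-B\ge1/2$. The first series in $w_{0,B}$ is a Riemann sum converging to $\pi^{-1}\int_1^\infty e^{-\varsigma\xi^2}\xi^{-1}\sin(z\xi)\,d\xi$. Dominated convergence, justified by (9), completes the proof. ∎

Let $\psi_j(x)=\prod_l\cos\{\omega_{j,l}(x_l+L)\}$ for $j\in\mathbb N_0^d$. For a cosine series $f=\sum_jf_j\psi_j$, let $f^\flat$ be the part with $|j|_\infty\le m/2$. Put

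$$f^\sharp=f-f^\flat,\qquad Uf=Tf^\flat-\beta f.$$

**Lemma 4.** *If $\rho\le1\le\Lambda\rho$, then*

$$\|Uf\|_{W(\bar Q)}\lesssim\Lambda^{-2\tau}(\Lambda\rho)^{-\lambda}\|f\|_{\tau,\rho},\qquad |U\psi_j(y)-U\psi_j(y')|\lesssim\Lambda^{-2\tau}\min\{1,|\omega_j||y-y'|\}.$$

*Proof.* Take $p=\tau-\lambda$. Then

$$\|f^\flat\|_{p+1,\rho}\lesssim(\Lambda\rho)^{1-\lambda}\|f\|_{\tau,\rho},\qquad \|f^\sharp\|_{p,\rho}\lesssim(\Lambda\rho)^{-\lambda}\|f\|_{\tau,\rho}.$$

Since $Uf=(Tf^\flat-\beta f^\flat)-\beta f^\sharp$, the first claim follows from Lemma 3(i), (iii) and (4).

For the second claim, let $T',\beta',\Lambda'$ correspond to a truncation level $m'\in\{m,2m,4m,\dots\}$. Suppose $|j|_\infty\le m/2$. The function $T'\psi_j-\beta'\psi_j$ is odd under reflection in the faces of $Q$. By Lemma 3(ii), it is therefore $O((\Lambda')^{-2\tau-1}|\omega_j|)$ on all of $\mathbb R^d$. The difference between consecutive levels is a trigonometric polynomial with frequencies $O(\Lambda')$. Bernstein's inequality and summation over the levels give $|\nabla U\psi_j|\lesssim\Lambda^{-2\tau}|\omega_j|$.

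The same argument with Lemma 3(i) gives $|\nabla\beta|\lesssim\Lambda^{1-2\tau}$, because $2\tau>1$. For $|j|_\infty>m/2$ we have $U\psi_j=-\beta\psi_j$, so the same gradient bound holds. In both cases $|U\psi_j|\lesssim\Lambda^{-2\tau}$. ∎

### A.4 Proof of Theorem 2

Part (a) follows from Lemma 1. For the other parts, put

$$D(t)=\|\hat r_t\|^2-\|r_t\|^2=-2\langle r_t,e_t\rangle+2\langle r_t,a_t\rangle+\|a_t-e_t\|^2 .$$

By Lemma 1, part (b) follows once we show

$$|D(t)|\lesssim P^2\big(\Lambda^{-2\tau}+\rho^\tau\alpha_L+\alpha_L^2\big).\tag{11}$$

If $\Lambda\rho\le1$, this is immediate from Lemmas 1 and 2. Assume therefore that $\Lambda\rho\ge1$.

**Expansion.** Let $f$ be the even periodic extension of $Er_t$ from $Q$. By (5), $\|f\|_{\tau,\rho}\lesssim\rho^\nu P$, and hence $\|f^\sharp\|\lesssim\Lambda^{-\tau}P$. Since $f=r_t$ on $\bar\Omega$,

$$\langle r_t,e_t\rangle=\mu_t(\beta r_t)+\mu_t(Uf)+\langle f^\sharp,e_t\rangle.\tag{12}$$

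Using $r_t(t)=P^2$ and $r_t(x_i)=\eta u_i$, we obtain the exact identity

$$\mu_t(\beta r_t)=P^2\beta(t)-\eta\sum_iu_i^2\beta(x_i).\tag{13}$$

By (2) and Lemma 3(i), this is $O(\Lambda^{-2\tau}P^2)$. Lemmas 1, 2 and 4 now give

$$D(t)=-2\mu_t(\beta r_t)+O\big(\Lambda^{-2\tau}(\Lambda\rho)^{-\lambda}\rho^\nu P+P^2(\rho^\tau\alpha_L+\alpha_L^2)\big).\tag{14}$$

Together with Lemma 3(i), this proves (c). It also proves (11) whenever $P\gtrsim\rho^\nu$.

**Candidates near the design.** It remains to treat the case where $\eta<h^{2\nu}$, so $\rho=h$, and $\delta=|t-x_1|<q/2$ for some design point $x_1$. By (12) and Lemma 2, it suffices to show $|\mu_t(Uf)|\lesssim\Lambda^{-2\tau}P^2$.

Write $\mu_t(g)=g(t)-g(x_1)-\sum_ic_ig(x_i)$. Testing with $g=\sum_ic_i\zeta_i$ gives $\mu_t(g)=-|c|^2$. Hence $|c|\lesssim P\rho^{-\nu}$ by (2) and (6). For every $g\in\mathcal H$, (4) then gives

$$|g(t)-g(x_1)|\lesssim P\|g\|_{\mathcal H}+|c|\,\|g\|_{W(\bar\Omega)}\lesssim P\rho^{-\nu}\|g\|_{\tau,\rho}.$$

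By duality, this bounds the integral below with $|e^{i\omega\cdot(t-x_1)}-1|$ in place of the minimum. Averaging over spheres compares the two integrands on $|\omega|\le1/\delta$. Since $\delta\le\rho$, the region $|\omega|>1/\delta$ contributes at most a constant times the shell $1/(2\delta)\le|\omega|\le1/\delta$. Thus

$$\rho^d\int\min\{1,\delta|\omega|\}^2(1+\rho|\omega|)^{-2\tau}\,d\omega\lesssim P^2\rho^{-2\nu}.$$

The corresponding lattice sum $\rho^dL^{-d}\sum_{j\in\mathbb N_0^d}$ is at most a constant times this integral. Lemma 4 and the Cauchy–Schwarz inequality give

$$|Uf(t)-Uf(x_1)|\lesssim\Lambda^{-2\tau}\sum_j|f_j|\min\{1,\delta|\omega_j|\}\lesssim\Lambda^{-2\tau}\|f\|_{\tau,\rho}\,P\rho^{-\nu}\lesssim\Lambda^{-2\tau}P^2 .$$

Finally, $|\sum_ic_iUf(x_i)|\lesssim|c|\,\|Uf\|_{W(\bar Q)}\lesssim\Lambda^{-2\tau}P^2$. ∎

### A.5 Proof of Theorem 3(a)

Fix a nonzero $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$.

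**Step 1: interior estimate.** Let $y\notin\Omega$ and $v=r_y$, so that $\|v\|_V\le\sigma$. Let $\chi'\in C_c^\infty(\Omega)$ equal one near the support of $\chi$. By (2), $\langle v,\chi^2v\rangle_V=0$. Subtracting this from $\|\chi v\|_V^2$ cancels the discrete terms and leaves

$$\|\chi v\|_V^2=\int\chi v\,[\mathcal A,\chi](\chi'v)-\int\chi v\cdot\chi\mathcal A\big((1-\chi')v\big).$$

The commutator is a pseudodifferential operator of order $2\tau-1$, so it maps $H^{\tau-1}$ to $H^{-\tau}$. The operator $\chi\mathcal A(1-\chi')$ is bounded on $L^2$, because the kernel of $\mathcal A$ is integrable away from the origin. By (3) and interpolation, $\|\chi'v\|_{H^{\tau-1/2}}\lesssim\rho^{1/2}\|\chi'v\|_V$. Therefore

$$\|\chi v\|_V\lesssim\rho^{1/2}\|\chi'v\|_V+\rho^\tau .$$

Iterating over $\lceil2\tau\rceil$ nested cutoffs and applying (3) gives $\|\chi r_y\|\lesssim\rho^{2\tau}$.

We also have $|r_y(t)|=|\mu_t(k(y,\cdot))|\lesssim e^{-\kappa|y|/2}$ for $t\in\Omega$. A weighted geometric mean of the two bounds gives, for some $c'>0$,

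$$\|\chi r_y\|\lesssim\rho^{2\tau-d/4}e^{-c'|y|}\qquad(y\notin\Omega).\tag{15}$$

**Step 2: loss of energy.** For a family $F_t$ put $\|F\|_*^2=\int\chi^2(t)\|F_t\|_{L^2(Q)}^2\,dt$. By (7),

$$(\hat r_t+e_t)(x)=\sum_\theta\det(\theta)\,r_t(\theta x).$$

For $x\in Q$, the point $\theta x$ lies outside $\Omega$ unless $\theta$ is the identity and $x\in\Omega$. Summing (15) over the cubes $\theta Q$ gives $\|\hat r+e-1_\Omega r\|_*\lesssim\rho^{2\tau-d/4}$. Lemma 1 gives $\|1_\Omega r\|_*\lesssim\rho^{2\tau-d/2}$. Since $\hat r_t$ and $e_t$ are orthogonal in $L^2(Q)$,

$$\int\chi^2D\le\|\hat r+e\|_*^2-\|e\|_*^2-\|1_\Omega r\|_*^2\le-\|e\|_*^2+O(\rho^{4\tau-3d/4}).\tag{16}$$

**Step 3: size of the loss.** We have $\mu_t(\phi_j)=\phi_j(t)-s_j(t)$, where $s_j$ minimizes $\|s\|_{\mathcal H}^2+\eta^{-1}\sum_i(s-\phi_j)^2(x_i)$. For $\eta=0$, $s_j$ is the minimum-norm interpolant. Compare $s_j$ with $0$ if $\eta\ge h^{2\nu}$, and with $\sum_i\phi_j(x_i)\zeta_i$ otherwise. This gives $\|s_j\|_{\mathcal H}\lesssim\rho^{-\tau}L^{-d/2}$.

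Take $A'\ge A$ large, and consider those $j$ for which all coordinates of $\omega_j$ lie in $(A'/\rho,2A'/\rho]$. They lie outside $[m]^d$, and there are at least a constant times $(L/\rho)^d$ of them. For each, the Riemann–Lebesgue lemma gives $\int\chi\phi_j^2\gtrsim L^{-d}$, whereas

$$\Big|\int\chi\phi_js_j\Big|\lesssim\|\chi\phi_j\|_{H^{-\tau}}\|s_j\|_{\mathcal H}\lesssim(A')^{-\tau}L^{-d}.$$

For large $A'$, the Cauchy–Schwarz inequality yields $\|\chi(\phi_j-s_j)\|^2\gtrsim L^{-d}$. With a constant depending on $A$, it follows that

$$\|e\|_*^2=\sum_{j\notin[m]^d}S(\omega_j)^2\|\chi(\phi_j-s_j)\|^2\gtrsim\rho^{4\tau-d}.$$

By (16), $\int\chi^2(-D)\gtrsim\rho^{4\tau-d}$ for small $\rho$. The set $\Omega\setminus\Omega_\gamma$ has measure $O(\gamma^d)$, and $-D\le\|r_t\|^2\lesssim\rho^{4\tau-d}$ everywhere. So the same lower bound holds for the integral over $\Omega_\gamma$ when $\gamma$ is small. Dividing by $P^2+\eta\lesssim\rho^{2\tau}h^{-d}$ and using Theorem 2(a) finishes the proof. ∎

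### A.6 Proof of Theorem 3(b)

The upper bound is Theorem 2(b). For the lower bound, part (a) allows us to assume $\Lambda\rho\ge A$, with $A$ a large constant.

Since $\Psi(0)=0$ and $\Psi'(0)>0$, we can fix $z>0$ with $\Psi(z)>0$. Put $t_0=(B,y')$ and $t_1=(B-z/\Lambda,y')$.

For $d\ge2$, consider three collinear values of $y'$ near the origin, with consecutive spacing $q/2$. By separation, at most one of them puts $t_0$ at distance less than $q/4$ from $X$, and likewise for $t_1$. So some choice puts both points in $\Omega_{1/(4R)}$. For $d=1$, we use Assumption 3 and take $A$ large. In either case, Lemma 1 gives $P(t_0)\asymp P(t_1)\asymp\rho^\nu$.

By (2), (5) and the rescaled embedding $H^\tau\subset C^{0,\lambda}$,

$$\|r_{t_0}-r_{t_1}\|_V=\sup_{\|v\|_V\le1}|v(t_0)-v(t_1)|\lesssim\rho^\nu(\Lambda\rho)^{-\lambda}.$$

This quantity dominates $\sqrt\eta\,|u(t_0)-u(t_1)|$. Hence $\eta\sum_i|u_i^2(t_0)-u_i^2(t_1)|\lesssim\rho^{2\nu}(\Lambda\rho)^{-\lambda}$. Equations (13) and (14) and the hypothesis on $\alpha_L$ give

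$$D(t_0)-D(t_1)=2P^2(t_1)\beta(t_1)-2P^2(t_0)\beta(t_0)+O\big(\rho^{2\nu}\Lambda^{-2\tau}(A^{-\lambda}+c)\big).$$

By Lemma 3(iv), the right side is at least a constant times $\rho^{2\nu}\Lambda^{-2\tau}$ when $A$ is large and $c$ is small. So $|D|$ is at least of this order at $t_0$ or at $t_1$. Lemma 1 and Theorem 2(a) give $\mathcal E\gtrsim(\Lambda\rho)^{-2\tau}$. ∎

### A.7 Proofs of Theorem 3(c) and Corollary 2

Throughout, $L$ is large and $\rho$ is small.

**Step 1: an exponential in the aliasing error.** In (7), the $2d$ single reflections dominate the nonidentity terms. The Bessel asymptotics of $k$ give, for some $c_0>0$,

$$\alpha_L^{-1}(\hat k_\infty-k)(x,y)\to-c_0\sum_l\cosh\{\kappa(x_l+y_l)\}\qquad(L\to\infty),$$

uniformly on bounded sets. All derivatives are uniformly bounded there, so they converge too. The functions $e^{\pm\kappa x_l}$ are linearly independent. We can therefore fix $\varphi\in L^2(\Omega)$ such that

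$$g_L(y):=\alpha_L^{-1}\int_\Omega\varphi(x)(\hat k_\infty-k)(x,y)\,dx\to e^{\kappa y_1},$$

together with all derivatives, on a neighborhood of $\bar\Omega$.

Let $c=(K+\eta I)^{-1}(g_L(x_i))_i$, and define

$$s=\sum_ic_ik(\cdot,x_i),\qquad v=g_L-s,\qquad \mathfrak m(g)=\sum_ic_ig(x_i).$$

Then $v(t)=\mu_t(g_L)=\alpha_L^{-1}\langle\varphi,a_t\rangle$. Put $w=\|v\|_{W(\bar\Omega)}$. We shall prove

$$w\gtrsim\rho^{\nu+1/2}.\tag{17}$$

We may assume $w\le1/4$. Then $s(0)\ge1/2$, so $\|s\|_{\mathcal H}\gtrsim1$. Fix an integer $n>2\tau$ and put $\bar w=w+\rho^{n-d/2}$.

**Step 2: the coefficients.** We claim that

$$|\mathfrak m(g)|\lesssim\rho^{-2\nu}\bar w\,\|g\|_{W(\bar\Omega)}.\tag{18}$$

If $\eta\ge h^{2\nu}$, this follows from $c_i=v(x_i)/\eta$ and $\eta^{-1}(\rho/h)^d=\rho^{-2\nu}$. Suppose that $\eta<h^{2\nu}$, so $\rho=h$.

The leading singular term of $k$ at the origin is a nonzero multiple of $k_0(z)=|z|^{2\nu}$, or of $k_0(z)=|z|^{2\nu}\log|z|$ for integer $\nu$. Let $Y=[0,1]^d$ if $d\ge2$, and $Y=[-1,1]$ if $d=1$. On $Y$, $k_0$ is not a polynomial. Hence some $\varphi_0\in L^2(Y)$ annihilates all polynomials of degree less than $n$ and has $\int_Y\varphi_0k_0\ne0$.

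For small $\epsilon>0$, choose diagonal sign matrices $\Sigma_i$ with $x_i+\epsilon h\Sigma_iY\subset\bar\Omega$. For $d=1$ this uses Assumption 3. Define

$$\Theta_i(g)=\int_Y\varphi_0(z)g(x_i+\epsilon h\Sigma_iz)\,dz,\qquad M_{ij}=\Theta_i(k(\cdot,x_j)).$$

The expansion of $k$ at the origin gives $|M_{ii}|\gtrsim(\epsilon h)^{2\nu}$. Derivatives of $k$ of order $n$ are $O(|z|^{2\nu-n})$, so $|M_{ij}|\lesssim(\epsilon h)^n|x_i-x_j|^{2\nu-n}$ for $i\ne j$. Since $n>2\nu+d$, the off-diagonal row and column sums are $O(\epsilon^nh^{2\nu})$.

For a small fixed $\epsilon$, Schur's test gives $|c|\lesssim h^{-2\nu}|Mc|$. Finally, $(Mc)_i=\Theta_i(g_L)-\Theta_i(v)$, so $|Mc|\lesssim h^{n-d/2}+w$. This proves (18).

**Step 3: one step outside the domain.** Let $\Delta^n$ be the $n$th difference with step $\rho$ in the first coordinate. We have $\hat s=S\hat{\mathfrak m}$ and

$$|e^{i\rho\omega_1}-1|^nS(\omega)\lesssim\rho^{2\tau}(1+\rho|\omega|)^{-2\tau}.$$

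Therefore, by (4) and (18),

$$\|\Delta^ns\|_{W(\mathbb R^d)}\lesssim\|\Delta^ns\|_{\tau,\rho}\lesssim\rho^{2\nu}\sup_{\|g\|_{\tau,\rho}\le1}|\mathfrak m(g)|\lesssim\bar w .$$

Near $\bar\Omega$, the $W$ norm of $\Delta^ng_L$ is $O(\rho^{n-d/2})$.

Let $\mathbf e$ be the first coordinate vector and let $y\in\bar\Omega$. If $y\pm\rho\mathbf e\notin\bar\Omega$, then $v(y\pm\rho\mathbf e)$ is a fixed linear combination of one value of $\Delta^nv$ and $n$ nearby values of $v$ in $\bar\Omega$. Thus the central difference

$$\partial_\rho g=\frac{g(\cdot+\rho\mathbf e)-g(\cdot-\rho\mathbf e)}{2\rho}$$

satisfies $\|\partial_\rho v\|_{W(\bar\Omega)}\lesssim\bar w/\rho$.

**Step 4: antisymmetry.** Since $k$ is even, $\mathfrak m(\partial_\rho s)=0$. Also, $\mathfrak m(g_L)=c^{\mathsf T}(K+\eta I)c\ge\|s\|_{\mathcal H}^2$. By Step 1, $\partial_\rho g_L-\kappa g_L\to0$ in $H^\tau(\Omega)$ as $L\to\infty$ and $\rho\to0$. Hence

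$$\mathfrak m(\partial_\rho v)=\mathfrak m(\partial_\rho g_L)\ge\kappa\|s\|_{\mathcal H}^2-o(1)\|s\|_{\mathcal H}\gtrsim1.$$

Steps 2 and 3 bound the left side by a constant times $\rho^{-2\nu-1}\bar w^2$. Since $n-d/2>\nu+1/2$, this proves (17).

Only $O(\rho^{-d})$ grid cubes meet $\bar\Omega$. So some $t\in\bar\Omega$ has $|v(t)|\gtrsim\rho^{\tau+1/2}$, and therefore $\|a_t\|\gtrsim\alpha_L\rho^{\tau+1/2}$. When $\Lambda\rho\ge1$, Lemmas 1 and 2 give $\|r_t\|+\|e_t\|\lesssim\rho^{\tau+\nu}$. Consequently,

$$\|\hat r_t\|^2\ge\tfrac12\|a_t\|^2-O(\rho^{2\tau+2\nu}).$$

Since $(P^2+\eta)\|\mathrm{IMSE}\|_\infty\lesssim\rho^{2\tau+2\nu}$, part (c) follows. ∎

**Proof of Corollary 2.** Sufficiency follows from Theorem 2(b). Conversely, suppose $\mathcal E\to0$. Theorem 3(a) forces $\Lambda_N\rho_N\to\infty$. Theorem 3(c) then forces $\alpha_{L_N}\lesssim\rho_N^{\nu-1/2}$, so

$$L_N\ge\frac{2\nu-1}{4\kappa}\log(1/\rho_N)-O(1).$$

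The claim follows from $m_N=2L_N\Lambda_N/\pi$. ∎

## References

Arcangéli, R., M. C. López de Silanes, and J. J. Torrens (2007). An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numerische Mathematik* 107, 181–211.

Barnett, A., P. Greengard, and M. Rachh (2024). Uniform approximation of common Gaussian process kernels using equispaced Fourier grids. *Applied and Computational Harmonic Analysis* 71. arXiv:2305.11065.

Binois, M., J. Huang, R. B. Gramacy, and M. Ludkovski (2019). Replication or exploration? Sequential design for stochastic simulation experiments. *Technometrics* 61, 7–23.

De Marchi, S. and R. Schaback (2010). Stability of kernel-based interpolation. *Advances in Computational Mathematics* 32, 155–161.

Gauthier, B. and L. Pronzato (2014). Spectral approximation of the IMSE criterion for optimal designs in kernel-based interpolation models. *SIAM/ASA Journal on Uncertainty Quantification* 2, 805–825.

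Gottlieb, D. and C.-W. Shu (1997). On the Gibbs phenomenon and its resolution. *SIAM Review* 39, 644–668.

Johnson, M. J. (1998). A bound on the approximation order of surface splines. *Constructive Approximation* 14, 429–438.

Nitsche, J. A. and A. H. Schatz (1974). Interior estimates for Ritz–Galerkin methods. *Mathematics of Computation* 28, 937–958.

Sacks, J., W. J. Welch, T. J. Mitchell, and H. P. Wynn (1989). Design and analysis of computer experiments. *Statistical Science* 4, 409–423.

Schaback, R. (2018). Superconvergence of kernel-based interpolation. *Journal of Approximation Theory* 235, 1–19.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Annals of Statistics* 12, 898–916.

Solin, A. and S. Särkkä (2020). Hilbert space methods for reduced-rank Gaussian process regression. *Statistics and Computing* 30, 419–446.

Vazquez, E. and J. Bect (2011). Sequential search based on kriging: convergence analysis of some algorithms. arXiv:1111.3866.

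Wenzel, T., G. Santin, and B. Haasdonk (2021). A novel class of stabilized greedy kernel approximation algorithms: convergence, stability and uniform point distribution. *Journal of Approximation Theory* 262, 105508.

Zhu, H. and C. Li (2026). Fast and provably accurate sequential designs using Hilbert space Gaussian processes. arXiv:2604.20414, April version and subsequent revision.
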